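\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\KM}{\mathsf{M}}
\newcommand{\KU}{\mathsf{U}}
\newcommand{\mm}{\overline{m}}

\title{Steering a variable-rate diffusion to infinitesimal targets:\\ the optimal coefficient and the cost of many targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bessel process of dimension $n$ is run at an adapted rate confined between $r_1>0$ and $r_2>r_1$. The aim is to end in $[0,\epsilon]$ at a set time, where $\epsilon\searrow0$ and the strategy does not depend on $\epsilon$. For $n<2$ and self-similar strategies, Clark found the best power $\epsilon^{n-\eta}$ for the probability of success. I prove that for every $n>0$ and every adapted strategy this probability, divided by $\epsilon^{n-\eta}$, converges, and I give a formula for the limit. The largest limit is explicit, and Clark's two-valued feedback is the only strategy that attains it. For integer $n$, I also treat a time-changed Brownian motion in $\R^n$ with several targets. The best coefficient that one strategy can secure at $N$ freely chosen points is of order $(\log N)^{-\eta/2}$. The supremum over strategies of the Hausdorff dimension of the set of points whose exponent is within $\delta$ of the optimum is asymptotic to $\frac{2}{\eta}\delta\log\frac1\delta/\log\log\frac1\delta$ as $\delta\searrow0$.
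\end{abstract}

\section{Introduction}

Let $0<r_1<r_2$ and $T>0$. Consider a process in $\R^n$ of the form
\begin{align}\label{Euclid}
dX_t=\sqrt{D_t}\,d\mathbf{B}_t,\qquad r_1\le D_t\le r_2,\qquad t\in[0,T],
\end{align}
where $\mathbf B$ is an $n$-dimensional Brownian motion on some filtered probability space and the scalar rate $D$ is progressively measurable. The distance $\x_t$ from $X_t$ to a fixed point satisfies
\begin{align}\label{Radial}
\x_t^2=y^2+n\int_0^tD_u\,du+2\int_0^t\x_u\sqrt{D_u}\,dB_u
\end{align}
for a one-dimensional Brownian motion $B$. Equation~\eqref{Radial} makes sense for every real $n>0$. By a \emph{strategy} I mean any weak solution $(\x,D)$ of~\eqref{Radial} with $\x\ge0$ and with $D$ progressively measurable and $[r_1,r_2]$-valued. A \emph{strategy in $\R^n$} is a weak solution of~\eqref{Euclid}. Strategies may use the entire past as well as additional randomness.

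Clark~\cite{Clark} asked how strongly the law of $\x_T$ can be concentrated at the origin, as measured by the exponent
\begin{align}\label{Exponent}
\mathcal I=\liminf_{\epsilon\searrow0}\Big\{n-\frac{\log\PP[\x_T\le\epsilon]}{\log\epsilon}\Big\}.
\end{align}
His Theorem~1.1 concerns $n\in(0,2)$ and rates of the form $D_t=R(\x_t/\sqrt{T-t})$ with $R(z)\to r_2$ as $z\to\infty$. It identifies the largest exponent $\eta$ in this class, and it shows that the only maximizer is a step function $R^*$. An exponent cannot single out one strategy among all adapted ones, since it is insensitive to what is done on $[0,T/2]$. In this article I determine the coefficient in front of the power. I then ask at how many points a single strategy can be optimal or nearly optimal.

Some notation is needed for the statements. Write $\KM$ and $\KU$ for the confluent hypergeometric functions of Kummer and Tricomi, and put $V:=\sqrt{r_2/r_1}$. As will be shown, the equations
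\begin{align}\label{Pair}
\KM\Big(\frac\eta2-1,\frac n2,\frac{\kappa^2}{2}\Big)=0\qquad\text{and}\qquad \KU\Big(\frac\eta2-1,\frac n2,\frac{\kappa^2}{2V^2}\Big)=0
\end{align}
have exactly one solution with $0<\eta<\min(n,2)$ and $\kappa>0$. Set
\[
\alpha:=n-\eta,\qquad \cc:=\kappa\sqrt{r_1},\qquad R^*(z):=r_1\chi(z\le\cc)+r_2\chi(z>\cc),\qquad \Delta_n:=\frac{d^2}{dz^2}+\frac{n-1}{z}\frac{d}{dz},
\]
where $\chi$ denotes an indicator. With $\gamma>0$ determined by continuity at $\cc$, define
\begin{align}\label{Profile}
\phi(z):=\begin{cases}e^{-\frac{z^2}{2r_1}}\,\KM\big(\frac\eta2,\frac n2,\frac{z^2}{2r_1}\big),& z\le\cc,\\[4pt]
\gamma\, e^{-\frac{z^2}{2r_2}}\,\KU\big(\frac\eta2,\frac n2,\frac{z^2}{2r_2}\big),& z>\cc,\end{cases}
\qquad\qquad \Phi(x,\tau):=\tau^{-\frac\alpha2}\phi\Big(\frac{x}{\sqrt\tau}\Big).
\end{align}
Finally, let
\begin{align}\label{Constant}
w(z):=\frac{z^{n-1}}{R^*(z)}\exp\Big(\int_0^z\frac{v\,dv}{R^*(v)}\Big),\qquad\qquad
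C_*:=\frac{\gamma\,(2r_2)^{\eta/2}\,e^{\kappa^2(1-V^{-2})/2}}{\alpha\,r_2\int_0^\infty\phi^2w\,dz}.
\end{align}

\begin{theorem}\label{ThmMain}
Let $n>0$, $y\ge0$, $T>0$ and $0<r_1<r_2$. For every strategy the limit below exists, and
\begin{align}\label{Formula}
\lim_{\epsilon\searrow0}\frac{\PP[\x_T\le\epsilon]}{\epsilon^{n-\eta}}
=C_*\bigg(\Phi(y,T)-\frac12\,\E\int_0^T\Big|D_t-R^*\Big(\frac{\x_t}{\sqrt{T-t}}\Big)\Big|\,\big|\Delta_n\Phi(\x_t,T-t)\big|\,dt\bigg).
\end{align}
The maximum of the limit over all strategies is $C_*\Phi(y,T)$. It is attained if and only if $D_t=R^*(\x_t/\sqrt{T-t})$ for almost every $(t,\omega)$. Such a strategy exists and is unique in law.
\end{theorem}

In particular $\eta$ is the largest value of~\eqref{Exponent}. For $n<2$ the numbers $\eta,\kappa$ are therefore those of~\cite{Clark}.

For the other two theorems let $n$ be a positive integer, and normalize $T=1$ and $X_0=0$. Given a strategy in $\R^n$, Thm.~\ref{ThmMain} shows that
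\[
\Theta(a):=\lim_{\epsilon\searrow0}\epsilon^{-\alpha}\,\PP\big[|X_1-a|\le\epsilon\big]\in[0,C_*]
\]
exists at \emph{every} point $a\in\R^n$. Let $\mathcal I(a)\in[-\infty,\eta]$ be the exponent~\eqref{Exponent} of $\x_t=|X_t-a|$.

\begin{theorem}\label{ThmMany}
Let $n$ be a positive integer. There are $c,C>0$, depending only on $n,r_1,r_2$, such that for all $N\ge2$
\[
\frac{c}{(\log N)^{\eta/2}}\le\ \sup\ \min_{1\le i\le N}\Theta(a_i)\ \le\frac{C}{(\log N)^{\eta/2}}.
\]
The supremum is over all strategies in $\R^n$ and all choices of distinct points $a_1,\dots,a_N$. In particular, the set $\{\Theta>0\}$ is at most countable for every strategy.
\end{theorem}

\begin{theorem}\label{ThmDim}
Let $n$ be a positive integer. With the supremum taken over all strategies in $\R^n$,
\[
\sup\ \dim_H\big\{a\in\R^n:\mathcal I(a)\ge\eta-\delta\big\}=\Big(\frac2\eta+o(1)\Big)\frac{\delta\log\frac1\delta}{\log\log\frac1\delta}\qquad\text{as }\delta\searrow0.
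\]
The same holds if $\mathcal I(a)$ is defined with $\limsup$ in place of $\liminf$.
\end{theorem}

\begin{remark}\label{RemGap}
It matters in Thm.~\ref{ThmMain} that the strategy is fixed before $\epsilon$ tends to zero. For $y=0$, I show in Sect.~\ref{SecProofs} that
\[
\liminf_{\epsilon\searrow0}\ \sup_D\ \epsilon^{-\alpha}\PP[\x_T\le\epsilon]\ >\ \sup_D\ \lim_{\epsilon\searrow0}\ \epsilon^{-\alpha}\PP[\x_T\le\epsilon].
\]
Thus $C_*$ is not the constant in the asymptotics of the value function.
\end{remark}

The logarithms have a simple explanation. Suppose that a walker aiming at $a$ is also to serve a point $b$ at distance $\rho$ from $a$. He can ignore $b$ until the remaining time is $(\lambda\rho)^2$, and change targets if he then finds himself within $\lambda\rho$ of $b$. Between the scales $\rho$ and $\lambda\rho$ the point $b$ sees an ordinary Brownian motion, which costs it a factor $\lambda^\eta$. The point $a$ loses only a fraction $e^{-c/\lambda^2}$, because the diverted paths had almost no chance of reaching it. Hence $a$ can afford about $e^{c/\lambda^2}$ such companions, one at each dyadic distance. The upper bounds say that no strategy does substantially better.

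\subsection{Further Discussion}

The earlier work closest to Thm.~\ref{ThmMain}, apart from~\cite{Clark}, concerns the value function, where the strategy is chosen anew for each $\epsilon$. McNamara~\cite{McNamara} determined its exponent for $n=1$; see also~\cite[Remark~1.4]{Alexander}. The associated Bellman equation is Barenblatt's equation of elasto-plastic filtration, and $\Phi$ is its self-similar solution of the second kind~\cite{BS,KPV,AV}. Kamin, Peletier and V\'azquez~\cite{KPV} proved in integer dimensions that nonnegative solutions with rapidly decaying data approach a multiple of $\Phi$. Armstrong and Trokhimtchouk~\cite{AT} extended this to general homogeneous, uniformly parabolic equations. Discrete-time versions of the problem are studied in~\cite{Alexander,GPZ,AZ}.

Accordingly, I do not claim as new the profile $\phi$, or the optimality of the \emph{exponent} among adapted strategies in integer dimensions. The new content of Thm.~\ref{ThmMain} is the existence of the limit for an arbitrary strategy, its value, and the uniqueness of the maximizer. The weight $w$, the change of variables in Sect.~\ref{SecProfile} and the Green operator in Sect.~\ref{SecGenerator} are taken from~\cite{Clark}. Obtaining a density from a monotone integral of a backward self-similar solution is an idea familiar from Huisken's formula~\cite{Huisken}.

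It has long been known that a uniformly elliptic diffusion can have a singular law at a given time~\cite{FK,Safonov}, but I know of no earlier form of Thms.~\ref{ThmMany} and~\ref{ThmDim}. The question that they answer is modeled on a theorem of Carleson and Makarov~\cite{CM}: in a normalized simply connected planar domain, at most $A\rho^{-K\delta}$ disjoint discs of radius $\rho$ can have harmonic measure above $\rho^{1/2+\delta}$. Theorem~\ref{ThmDim} shows that the analogous linear bound in $\delta$ fails for time-changed Brownian motion. Sorting scales by the drop of a monotone quantity, as I do in Sect.~\ref{SecCompete}, is in the spirit of quantitative stratification~\cite{CN}. Strategies built from nested space-time windows appear in~\cite{Alexander}.

The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{SecProfile} constructs $\phi$, proves the monotonicity formula and passes to self-similar variables.
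\item Section~\ref{SecGenerator} shows that the rescaled laws converge under every strategy.
\item Section~\ref{SecCompete} quantifies the conflict between two targets and derives a packing inequality.
\item Section~\ref{SecDivert} analyzes strategies that change targets.
\item Section~\ref{SecProofs} assembles the proofs of the three theorems.
\end{itemize}
By Brownian scaling I take $T=1$ from now on. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,r_1,r_2$ and may change between occurrences.

\section{The self-similar profile and the rescaled dynamics}\label{SecProfile}

The facts about $\KM$ and $\KU$ used below are in~\cite[Ch.~13]{AS}. With $\xi=z^2/2r$, the substitution $f=e^{-\xi}g(\xi)$ turns
\begin{align}\label{ODE}
r\Delta_nf+zf'+\lambda f=0
\end{align}
into Kummer's equation $\xi g''+(b-\xi)g'-ag=0$ with $a=\frac{n-\lambda}2$ and $b=\frac n2$. For $a>0$,
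\begin{align}\label{UInt}
\KU(a,b,\xi)=\frac1{\Gamma(a)}\int_0^\infty e^{-\xi t}t^{a-1}(1+t)^{b-a-1}dt .
\end{align}
Put $p:=R^*w$. This function is continuous on $(0,\infty)$, and $R^*\Delta_nf+zf'=(pf')'/w$.

\begin{lemma}\label{LemProfile}
The equations~\eqref{Pair} have a solution with $0<\eta<\min(n,2)$ and $\kappa>0$, and $\kappa$ is determined by $\eta$. For any such solution the following hold.
\begin{enumerate}
\item $\phi$ is $C^2$, positive and decreasing, $\phi(0)=1$, $\phi(z)\le Ce^{-z^2/2r_2}$, and $R^*\Delta_n\phi+z\phi'+\alpha\phi=0$.
\item $\Delta_n\phi<0$ on $[0,\cc)$ and $\Delta_n\phi>0$ on $(\cc,\infty)$. Moreover $\Delta_n\phi(z)\ge ce^{-z^2/r_2}$ for $z\ge\cc+1$.
\item The measure $\nu_*(dz):=\phi w\,dz/\int_0^\infty\phi^2w$ satisfies $L^{-\alpha}\nu_*([0,L])>C_*$ for $L\ge\cc$, and $L^{-\alpha}\nu_*([0,L])\to C_*$ as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
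Let $b=\frac n2$ and $0\le a<\min(1,b)$. Consider the positive functions $\phi_-(\xi)=e^{-\xi}\KM(a,b,\xi)$ and $\phi_+(\xi)=e^{-\xi}\KU(a,b,\xi)$, and put $h_\pm:=b-a+\xi\phi_\pm'/\phi_\pm$. The contiguous relations give
\[
\phi_-h_-=(b-a)e^{-\xi}\KM(a-1,b,\xi),\qquad \phi_+h_+=-e^{-\xi}\KU(a-1,b,\xi).
\]
I claim that $h_\pm$ has exactly one zero $\xi_\pm(a)>0$, and that $h_\pm'<0$ there. For $a=0$ this holds because $h_\pm=b-\xi$. Let $a>0$. The claim for $h_-$ follows because all nonconstant Taylor coefficients of $\KM(a-1,b,\cdot)$ are negative. The function $\xi^{b-a}\phi_+$ tends to zero at infinity. It also tends to zero at the origin, where $\KU$ is $O(1)$, $O(|\log\xi|)$ or $O(\xi^{1-b})$ according as $b<1$, $b=1$ or $b>1$. It therefore has a critical point, which is a zero of $h_+$. The function $u=\xi\phi_+'/\phi_+$ solves
\[
\xi u'=u(1-b-u)-\xi h_+ .
\]
At every zero of $h_+$ this gives $\xi h_+'=-(b-a)(1-a)<0$, so the zero is unique.

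By the implicit function theorem, $\xi_\pm$ are continuous in $a$. Since $\KU(a,b,\cdot)$ is nonincreasing, $h_+\le b-a-\xi$, and so $\xi_+\le b-a$. The ratio $\xi_-/\xi_+$ equals $1$ at $a=0$, and it tends to infinity as $a\nearrow\min(1,b)$. Indeed, if $b<1$ then $\xi_+\to0$ while $\xi_-$ tends to the positive zero of $\KM(b-1,b,\cdot)$. If $b\ge1$ then $\KM(a-1,b,\cdot)\to1$ locally uniformly, so $\xi_-\to\infty$. Hence $\xi_-/\xi_+=V^2$ for some $a>0$. This is~\eqref{Pair} with $\eta=2a$ and $\kappa^2=2\xi_-(a)$.

\medskip\noindent Parts (1) and (2): On either side of $\cc$, equation~\eqref{ODE} gives
\[
-R^*\Delta_n\phi=\alpha\phi+z\phi'=2\phi\,h_\pm\big(z^2/2R^*\big),
\]
with $h_-$ on the left of $\cc$ and $h_+$ on the right. At $\cc$, both one-sided limits of $\phi'$ thus equal $-\alpha\phi(\cc)/\cc$, and both limits of $\Delta_n\phi$ vanish. So $\phi$ is $C^2$, and $\Delta_n\phi$ has the stated signs. The Gaussian bounds follow from $\KU(a,b,\xi)\sim\xi^{-a}$ and $h_+(\xi)\to-\infty$ as $\xi\to\infty$. Integrating $(p\phi')'=-\alpha w\phi$ yields
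\begin{align}\label{Flux}
p(z)\phi'(z)=-\alpha\int_0^z\phi w\,dv<0 .
\end{align}

\noindent Part (3): Let $L\ge\cc$ and $\xi=L^2/2r_2$. Then $p(L)=L^{n-1}e^{\xi+\kappa^2(1-V^{-2})/2}$, and~\eqref{UInt} gives $\phi'(L)=-\gamma\frac{L}{r_2}e^{-\xi}\KU(\frac\eta2,\frac n2+1,\xi)$. By~\eqref{Flux},
\[
\frac{\nu_*([0,L])}{L^{\alpha}}=C_*\,\xi^{\eta/2}\,\KU\Big(\frac\eta2,\frac n2+1,\xi\Big)=\frac{C_*}{\Gamma(\eta/2)}\int_0^\infty e^{-t}t^{\frac\eta2-1}\Big(1+\frac t\xi\Big)^{\frac\alpha2}dt .
\]
Both assertions follow.
\end{proof}

Fix one solution of~\eqref{Pair} in the stated range. Its uniqueness is proved in Sect.~\ref{SecProofs}.

\begin{lemma}\label{LemMono}
Every strategy has the following properties.
\begin{enumerate}
\item For each $T'\ge1$, the process
\[
\Phi(\x_t,T'-t)+\frac12\int_0^t\Big|D_u-R^*\Big(\frac{\x_u}{\sqrt{T'-u}}\Big)\Big|\,\big|\Delta_n\Phi(\x_u,T'-u)\big|\,du
\]
is a martingale on $[0,1]\cap[0,T')$. In particular $\Phi(\x_t,T'-t)$ is a supermartingale.
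\item $\PP[\x_t\le\rho]\le C(\rho/\sqrt t)^\alpha$ for all $\rho>0$ and $t\in(0,1]$.
\item $\PP\big[|\x_1-\x_{1-\tau}|\ge k\sqrt\tau\,\big|\,\mathcal F_{1-\tau}\big]\le Ce^{-ck^2}$ for all $k>0$ and $\tau\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1): $\Phi$ is a $C^2$ function of $(x^2,\tau)$, and $\partial_\tau\Phi=\frac12R^*(x/\sqrt\tau)\Delta_n\Phi$. By It\^o's formula and~\eqref{Radial}, the drift of $\Phi(\x_t,T'-t)$ is $\frac12(D-R^*)\Delta_n\Phi$. The two factors have opposite signs by Lem.~\ref{LemProfile}. The stochastic integral is a martingale because $\partial_x\Phi$ is bounded when $\tau$ is bounded away from zero.

Part (2): With $T'=t+\rho^2$, the same computation on $[0,t]$ gives $\rho^{-\alpha}\phi(1)\PP[\x_t\le\rho]\le\Phi(y,t+\rho^2)\le t^{-\alpha/2}$.

Part (3): On the event in question, the path crosses the upper half of the interval between $\x_{1-\tau}$ and $\x_1$. So there is a time interval on which $\x\ge k\sqrt\tau/2$ and over which $\x$ changes by at least $k\sqrt\tau/2$. On that interval $d\x=\frac{n-1}{2\x}D\,dt+\sqrt D\,dB$, and the drift contributes at most $|n-1|r_2\sqrt\tau/k$. For large $k$ it follows that $\sup_t|\int_{1-\tau}^t\sqrt D\,dB|\ge k\sqrt\tau/8$. This has conditional probability at most $2e^{-k^2/(128r_2)}$.
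\end{proof}

Now let $s=-\log(1-t)$ and $Z_s=\x_t/\sqrt{1-t}$, and regard $D$ as a function of $s$. For a Brownian motion $W$,
\begin{align}\label{ZEq}
d(Z_s^2)=(nD+Z_s^2)\,ds+2Z_s\sqrt D\,dW_s .
\end{align}
By the occupation times formula, the set $\{s:Z_s=\cc\}$ is almost surely Lebesgue null.

Equation~\eqref{ZEq} with $D=R^*(Z_s)$ has a weak solution that is unique in law. To obtain it, start from a squared Bessel process $Y$ of dimension $n$. Add the drift $Y/R^*(\sqrt Y)$ by Girsanov's theorem; there is no explosion because this drift grows linearly. Then change time so that the generator is multiplied by $R^*(\sqrt Y)$. Both steps can be reversed, which gives uniqueness; see~\cite{RY} for these tools. The resulting process $\x_t$ extends continuously to $t=1$, since the martingale in~\eqref{Radial} is bounded in $L^2$.

The same construction works in $\R^n$, starting from Brownian motion and adding the drift $z/(2R^*(|z|))$. It gives a solution of~\eqref{Euclid} with $D_t=R^*(|X_t-a|/\sqrt{1-t})$, whose law depends measurably on the starting point. I call this \emph{aiming at $a$}.

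For an arbitrary strategy, define measures on $[0,\infty)$ by
\[
\nu_s(f):=e^{\alpha s/2}\,\E[f(Z_s)].
\]
By Lem.~\ref{LemMono}, $\nu_s(\phi)=\E[\Phi(\x_t,1-t)]$ decreases to a limit $m_\infty\ge0$, which is the expression in parentheses in~\eqref{Formula}. The same lemma gives
\begin{align}\label{Growth}
\nu_s([0,z])\le Cz^\alpha\qquad\text{for } z>0,\ s\ge1 .
\end{align}

Call $f\in C^1([0,\infty))$ \emph{regular} if it is a smooth function of $z^2$ on each of $[0,\cc]$ and $[\cc,\infty)$, and $f,f',f''$ have Gaussian decay. A jump of $f''$ at $\cc$ is allowed. For such $f$ the It\^o--Tanaka formula shows that $s\mapsto\nu_s(f)$ is absolutely continuous, with
\begin{align}\label{Evolution}
\frac{d}{ds}\nu_s(f)=\frac12e^{\alpha s/2}\,\E\big[D\,\Delta_nf(Z_s)+Z_sf'(Z_s)+\alpha f(Z_s)\big].
\end{align}

\section{Analysis of the generator for the optimal dynamics}\label{SecGenerator}

Only the operator $\mathcal L:=R^*\Delta_n+z\frac{d}{dz}$ will be needed, even though the strategy is arbitrary.

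\begin{proposition}\label{PropSpec}
The space $L^2(w\,dz)$ on $(0,\infty)$ has an orthogonal basis $f_0=\phi,f_1,f_2,\dots$ with the following properties.
\begin{enumerate}
\item Each $f_k$ is regular and satisfies $\mathcal Lf_k=-\lambda_kf_k$ away from $\cc$, where $\lambda_0=\alpha<\lambda_k$ for $k\ge1$.
\item Let $\nu,\nu'$ be measures on $[0,\infty)$ with $(\nu+\nu')([0,z])\le Kz^\alpha$ for some $K$ and all $z>0$. If $\nu(f_k)=\nu'(f_k)$ for all $k$, then $\nu=\nu'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1): Put $S(z):=\int_z^\infty du/p(u)$ and
\[
Gf(z):=\int_0^\infty S(z\vee v)f(v)w(v)\,dv=\int_z^\infty\frac{1}{p(u)}\int_0^uf w\,dv\,du .
\]
The squared Hilbert--Schmidt norm of $G$ on $L^2(w\,dz)$ is $2\int_0^\infty S(z)^2w(z)\int_0^zw\,dv\,dz$. For large $z$ one has $w\asymp p$, $S\asymp 1/(zp)$ and $\int_0^zw\asymp p/z$, so the integrand is $O(z^{-3})$. Near zero the integrand is $O(z^{2n-1})$, $O(z^3\log^2z)$ or $O(z^3)$ according as $n<2$, $n=2$ or $n>2$. Thus $G$ is compact and self-adjoint. Also
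\[
\langle f,Gf\rangle=\int_0^\infty\frac1{p(u)}\Big(\int_0^ufw\,dv\Big)^2du>0\qquad\text{for } f\neq0 .
\]
Hence there is an orthogonal basis with $f_k=\lambda_kGf_k$ and $\lambda_k>0$. The kernel is strictly positive, so by Jentzsch's theorem the largest eigenvalue of $G$ is simple and has a positive eigenfunction. By~\eqref{Flux}, $\phi=\alpha G\phi$. Being positive, $\phi$ must be that eigenfunction.

Each $f_k$ is $C^1$ on $(0,\infty)$, solves~\eqref{ODE} on either side of $\cc$, and satisfies $pf_k'\to0$ at the origin. Let $g=e^{-\xi}\KM(\frac{n-\lambda_k}{2},\frac n2,\xi)$ with $\xi=z^2/2r_1$. A second solution near the origin is $\tilde g=g\int dz/(pg^2)$, and $p\tilde g'\to1$. So $f_k$ is a multiple of $g$ on $(0,\cc)$. On $(\cc,\infty)$ one solution is $e^{-\xi}\KU(\frac{n-\lambda_k}2,\frac n2,\xi)$ with $\xi=z^2/2r_2$, and a second is asymptotic to $z^{-\lambda_k}$. The latter is not square integrable against $w$. Therefore $f_k$ is regular.

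\medskip\noindent Part (2): Define the potential
\[
P_\nu(v):=\int S(z\vee v)\,\nu(dz)=\int_v^\infty\frac{\nu([0,u])}{p(u)}\,du .
\]
Near zero the last integrand is $O(u^{1-\eta})$, which is integrable because $\eta<2$. At infinity $P_\nu(v)$ is at most a power of $v$ times $e^{-v^2/2r_2}$. Thus $P_\nu\in L^2(w\,dz)$, and Fubini's theorem gives $\langle P_\nu,f_k\rangle=\nu(Gf_k)=\nu(f_k)/\lambda_k$. The same holds for $\nu'$. Hence $P_\nu=P_{\nu'}$, and differentiation gives $\nu=\nu'$.
\end{proof}

\begin{proposition}\label{PropConv}
For every strategy and every $L>0$, $\ \nu_s([0,L])\to m_\infty\,\nu_*([0,L])$ as $s\to\infty$.
\end{proposition}

\begin{proof}
I will first establish two facts:
\begin{enumerate}
\item[(i).] $\int_s^{s+1}\nu_u([\cc-\delta,\cc+\delta])\,du\le C\delta$ for $s\ge1$ and $0<\delta<\cc/4$.
\item[(ii).] $\nu_s(f_k)\to0$ for each $k\ge1$.
\end{enumerate}

\noindent (i). Take a smooth convex function $g$ with $g(\cc)=0$ and $|g'|\le2$, such that $g''\ge1/\delta$ on $[\cc-\delta,\cc+\delta]$. Multiply it by a fixed nonnegative smooth cutoff that has compact support in $(0,\infty)$ and equals one on $[\cc/2,2\cc]$. The product $f$ satisfies $|f|+|f'|\le C$ and $f''\ge\delta^{-1}\chi(|z-\cc|\le\delta)-C$. Now integrate~\eqref{Evolution} over $[s,s+1]$ and use~\eqref{Growth} and $D\ge r_1$.

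\medskip\noindent (ii). By~\eqref{Evolution},
\begin{align}\label{Mode}
\frac{d}{ds}\nu_s(f_k)=-\frac{\lambda_k-\alpha}{2}\,\nu_s(f_k)+e_k(s),\qquad e_k(s):=\frac12e^{\alpha s/2}\,\E\big[(D-R^*(Z_s))\,\Delta_nf_k(Z_s)\big].
\end{align}
Split the expectation according to whether $|Z_s-\cc|\le\delta$, or $Z_s\ge1/\delta$, or neither. After integration over a unit time interval, the first two cases contribute at most $C_k\delta$, by (i) and by~\eqref{Growth} respectively. In the third case $|\Delta_nf_k|\le C_{k,\delta}|\Delta_n\phi|$, by Part (2) of Lem.~\ref{LemProfile}. Since $(D-R^*)\Delta_n\phi\le0$, equation~\eqref{Mode} for $f_0=\phi$ then gives
\[
\int_s^{s+1}|e_k(u)|\,du\le C_k\delta+C_{k,\delta}\big(\nu_s(\phi)-\nu_{s+1}(\phi)\big).
\]
Letting $s\to\infty$ and then $\delta\to0$ shows that the left side tends to zero. By~\eqref{Mode},
\[
|\nu_{s+1}(f_k)|\le e^{-(\lambda_k-\alpha)/2}|\nu_s(f_k)|+o(1).
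\]
As $\nu_s(f_k)$ is bounded and $\lambda_k>\alpha$, (ii) follows.

\medskip
By~\eqref{Growth}, any sequence $s_j\to\infty$ has a subsequence along which $\nu_s$ converges vaguely on $[0,\infty)$ to a measure $\nu$ with the same growth bound. Integrals of regular functions converge as well. Thus $\nu(\phi)=m_\infty$, and $\nu(f_k)=0$ for $k\ge1$. The measure $m_\infty\nu_*$ has the same integrals. It also obeys the growth condition of Prop.~\ref{PropSpec}, by Lem.~\ref{LemProfile} and $\alpha<n$. Hence $\nu=m_\infty\nu_*$. This measure has no atoms, so the assertion follows.
\end{proof}

\section{Competing targets}\label{SecCompete}

In this section $n$ is an integer, and a strategy in $\R^n$ with $X_0=0$ is fixed. No constant depends on the strategy. For $a\in\R^n$ and integers $k\ge0$, let
\[
t_k:=1-4^{-k},\qquad m_a(k):=\E\big[\Phi(|X_{t_k}-a|,4^{-k})\big],\qquad g_a(k):=2^{\alpha k}\,\E\Big[\exp\Big(-\frac{4^k|X_{t_k}-a|^2}{2r_2}\Big)\Big].
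\]
The sequence $m_a$ is nonincreasing, $m_a(0)=\phi(|a|)\le1$, and $m_a(k)\le Cg_a(k)$. It is convenient to use a version of $m_a$ that cannot drop quickly:
\[
\mm_a(k):=1\quad(k\le0),\qquad\qquad \mm_a(k):=\max\big\{m_a(k),\tfrac14\mm_a(k-1)\big\}\quad(k\ge1).
\]
The \emph{loss} $\ell_a(k):=-\log_2\mm_a(k)$ is nonnegative and nondecreasing in $k$, with increments at most $2$.

\begin{lemma}\label{LemBall}
\begin{enumerate}
\item If $k\in\mathbb Z$, $t\in[0,1]$ and $1-t\le4^{-k}$, then $\PP[|X_t-a|\le2^{-k}]\le C2^{-\alpha k}\,\mm_a(k)$.
\item If $k\ge0$ and $|a-b|\le2^{-k}$, then $g_b(k)\le C\mm_a(k)$ and $\mm_b(k)\le C\mm_a(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1): Let $P(k)$ be the supremum of the probability over the admissible $t$. I prove $P(k)\le K2^{-\alpha k}\mm_a(k)$ by induction. This is trivial for $k\le0$ if $K\ge1$. For $k\ge1$ and an integer $l\ge1$, decompose according to the dyadic size of $|X_{t_k}-a|$. The exponential martingale inequality for $X_t-X_{t_k}$ gives
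\begin{align*}
P(k)&\le\PP\big[|X_{t_k}-a|\le2^{l-k}\big]+C\sum_{i>l}e^{-c4^i}P(k-i)\\
&\le 2^{-\alpha k}\,\mm_a(k)\Big(\frac1{\phi(2^l)}+CK\sum_{i>l}e^{-c4^i}2^{(\alpha+2)i}\Big).
\end{align*}
Choose $l$ so that the last term in parentheses is at most $K/2$, and take $K=2/\phi(2^l)$.

Part (2): The same decomposition and Part (1) give
\[
g_b(k)\le C2^{\alpha k}\sum_{i\ge1}e^{-c4^i}P(k-i)\le C\mm_a(k).
\]
The hypothesis also holds with any $i\in[0,k]$ in place of $k$. So $m_b(i)\le C\mm_a(i)$ for all those $i$, and the recursion defining $\mm_b$ yields the second bound.
\end{proof}

The next proposition is the rigorous form of the heuristic in the introduction. If one target loses almost nothing over a range of scales, then its neighbor loses at the Brownian rate $\eta$.

\begin{proposition}\label{PropTwo}
There is a constant $A\ge1$ with the following property. If $k\ge0$, $j\ge1$ and $2^{-k-1}<|a-b|\le2^{-k}$, then
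\[
\ell_a(k+j)-\ell_a(k)\le\omega_j:=2^{-A4^j}\qquad\text{implies}\qquad \ell_b(k+j)-\ell_b(k)\ge\eta j-A .
\]
\end{proposition}

\begin{proof}
Fix an integer $j_0$ with $2^{j_0-1}\ge\sqrt{nr_2}+\cc+1$. If $A\ge\eta j_0$, there is nothing to prove for $j\le j_0$. Let $j>j_0$, and put
\[
H(x,\tau):=\tau^{-n/2}e^{-|x-b|^2/(2r_2\tau)},\qquad\text{so that}\qquad \E\big[H(X_{t_i},4^{-i})\big]=2^{\eta i}g_b(i).
\]
Write $\tau=1-t$. The drift of $H(X_t,\tau)$ is
\begin{align}\label{HeatDrift}
\tfrac12(D_t-r_2)\Delta H\le C\,(r_2-D_t)\,\tau^{-\frac n2-1}\chi\big(|X_t-b|^2\le nr_2\tau\big),
\end{align}
because $\Delta H\ge0$ outside the indicated ball. Suppose that $4^{-k-j}\le\tau\le4^{-k-j_0}$ and $|x-b|^2\le nr_2\tau$. Then
\[
\cc+1\le|x-a|/\sqrt\tau\le2^{j+1}.
\]
At such points $R^*(|x-a|/\sqrt\tau)=r_2$, and Lem.~\ref{LemProfile} gives $\Delta_n\Phi(|x-a|,\tau)\ge e^{-C4^j}\tau^{-\frac\alpha2-1}$. So for these $\tau$ the drift~\eqref{HeatDrift} is at most $e^{C4^j}\tau^{-\eta/2}$ times the integrand in Part (1) of Lem.~\ref{LemMono} for the target $a$. Integrating from $t_{k+j_0}$ to $t_{k+i}$, where $j_0\le i\le j$, gives
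\[
2^{\eta(k+i)}g_b(k+i)\le2^{\eta(k+j_0)}g_b(k+j_0)+e^{C4^j}2^{\eta(k+i)}\big(m_a(k)-m_a(k+j)\big).
\]
By Lem.~\ref{LemBall}, $g_b(k+j_0)\le C\mm_b(k)$. Hence
\begin{align}\label{Duhamel}
m_b(k+i)\le C2^{-\eta i}\,\mm_b(k)+e^{C4^j}\big(m_a(k)-m_a(k+j)\big).
\end{align}

Under the hypothesis, $\ell_a(k+j)-\ell_a(k+j-1)<2$, which forces $\mm_a(k+j)=m_a(k+j)$. Therefore
\[
m_a(k)-m_a(k+j)\le(1-2^{-\omega_j})\,\mm_a(k)\le C\omega_j\,\mm_b(k),
\]
again by Lem.~\ref{LemBall}. For all sufficiently large $A$, \eqref{Duhamel} now gives $m_b(k+i)\le C_12^{-\eta i}\mm_b(k)$, with $C_1$ independent of $A$. Taking $C_1\ge2^{\eta j_0}$ extends this to all $0\le i\le j$. Since $\frac14\le2^{-\eta}$, induction on $i$ gives the same bound for $\mm_b(k+i)$. It remains to require $A\ge\log_2C_1$.
\end{proof}

Both upper bounds will come from the following inequality.

\begin{proposition}\label{PropPack}
For each $\beta>0$ there is $\sigma_0=\sigma_0(\beta,n,r_1,r_2)>0$ with the following property. For $0<\sigma\le\sigma_0$ set
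\begin{align}\label{Parameters}
\Lambda:=\log_2\frac1\sigma,\qquad h:=\Big\lfloor\log_4\frac\Lambda A\Big\rfloor,\qquad q:=\frac{(1+\beta)\Lambda}{\eta h}.
\end{align}
Let $K\ge0$ be an integer. Let $F\subset\R^n$ have diameter at most $1$, with distinct points more than $2^{-K}$ apart. Then
\[
\sum_{a\in F}2^{-q\ell_a(K)}\le C\,2^{nh}\,2^{\sigma K}.
\]
If $\ell_a(K)<\eta h-A$ for all $a\in F$, the factor $2^{\sigma K}$ can be omitted.
\end{proposition}

\begin{proof}
Let $\sigma'=\sigma$ in the first case and $\sigma'=0$ in the second. Choose $C_0$ so that, for all $i,j\ge0$, a set of diameter at most $2^{1-i}$ splits into at most $C_02^{nj}$ sets of diameter at most $2^{-i-j}$. Put $j_1:=\lceil2A/\eta\rceil$ and $Q:=2C_02^{nh}$. As $\sigma\to0$, the numbers $h$, $q$ and $\Lambda/h$ tend to infinity, so I may assume $h>j_1$. I prove by downward induction on $k\in\{0,\dots,K\}$ that
\begin{align}\label{Induction}
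\sum_{b\in E}2^{-q(\ell_b(K)-\ell_b(k))}\le Q_k:=Q\,2^{\sigma'(K-k)}\qquad\text{for all }E\subset F\text{ with }\operatorname{diam}E\le2^{-k}.
\end{align}
The case $k=0$ is the assertion. If $k\ge K-h$, then $\#E\le Q/2$ and~\eqref{Induction} is clear.

Let $k<K-h$. For $b\in E$, let $i(b)$ be the least integer $i\in[k,K-h)$ such that
\[
\ell_b(i+j_1)-\ell_b(k)>\omega_{j_1},
\]
and let $i(b)=K-h$ if there is none. Choose $a\in E$ for which $i_*:=i(a)$ is largest. Split $E$ into the core $\{b:|b-a|\le2^{-i_*}\}$ and the shells
\[
E_i:=\{b\in E:2^{-i-1}<|b-a|\le2^{-i}\},\qquad k\le i<i_* .
\]
I show that (i) the core and (ii) the union of the shells each contribute at most $Q_k/2$ to~\eqref{Induction}.

\medskip\noindent (i). If $i_*=K-h$, the core has at most $Q/2$ points. Otherwise the maximality of $i_*$ gives $\ell_b(i_*+j_1)-\ell_b(k)>\omega_{j_1}$ for \emph{every} $b\in E$. Split the core into at most $C_02^{nj_1}$ sets of diameter at most $2^{-i_*-j_1}$, and apply the induction hypothesis at level $i_*+j_1$. The contribution is at most $C_02^{nj_1}2^{-q\omega_{j_1}}Q_k$. This is at most $Q_k/2$ when $\sigma$ is small.

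\medskip\noindent (ii). For $k\le i<i_*$, let $j(i)$ be the largest $j\in[j_1,h]$ with $\ell_a(i+j)-\ell_a(i)\le\omega_j$. The value $j_1$ qualifies because $i<i(a)$. Write $j=j(i)$. By Prop.~\ref{PropTwo}, each $b\in E_i$ loses at least $\eta j-A$ between the levels $i$ and $i+j$. Splitting $E_i$ and applying the induction hypothesis at level $i+j$ bounds its contribution by
\begin{align}\label{Shell}
C_02^{nj}\,2^{-q(\eta j-A)}\,2^{-\sigma'(i-k)}\,Q_k .
\end{align}
I claim that for $j_1\le j\le h$,
\begin{align}\label{Count}
\sum_{i:\ j(i)=j,\ E_i\ne\emptyset}2^{-\sigma'(i-k)}\le2(j+1)2^{\Lambda_j},\qquad\text{where }\Lambda_j:=\Lambda\min(1,4^{j+1-h}).
\end{align}
Suppose that $j<h$. Every $i$ in the sum satisfies $\ell_a(i+j+1)-\ell_a(i)>\omega_{j+1}$, whereas $\ell_a(i_*)-\ell_a(k)\le\omega_{j_1}\le1$. Hence at most $(j+1)/\omega_{j+1}$ of these $i$ have $i+j+1\le i_*$, and there are at most $j$ others. Since $A4^{j+1}\le\Lambda_j$, this proves~\eqref{Count}. Suppose that $j=h$. If $\sigma'=\sigma$, the sum is at most $1/(1-2^{-\sigma})\le2\cdot2^\Lambda$. If $\sigma'=0$, the sum is empty, because a point $b$ of such a shell would have $\ell_b(K)\ge\eta h-A$.

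For small $\sigma$, I have
\[
\Lambda_j\le\Big(1+\frac\beta2\Big)\frac\Lambda h\Big(j-\frac A\eta\Big)\qquad\text{for } j_1\le j\le h .
\]
Indeed, this holds for $j=h$ and $j=h-1$ once $h$ is large. Each further decrease of $j$ by one divides the left side by $4$ and the right side by at most $3$, because $j_1-A/\eta\ge\frac12$. Now $q(\eta j-A)=(1+\beta)\frac\Lambda h(j-\frac A\eta)$ and $j-\frac A\eta\ge\frac j2$. It follows that $\Lambda_j-q(\eta j-A)\le-\beta\Lambda j/(4h)$. By~\eqref{Shell} and~\eqref{Count}, the shells contribute at most
\[
Q_k\sum_{j\ge1}2C_0(j+1)\,2^{nj-\beta\Lambda j/(4h)},
\]
which is at most $Q_k/2$ when $\sigma$ is small.
\end{proof}

\section{The diverting strategies}\label{SecDivert}

Again let $n$ be an integer. Fix a unit vector $e$. For $\lambda\in(0,\frac14]$ and integers $i\ge1$, put
\[
b_i:=2^{-i}e,\qquad\rho_i:=\lambda2^{-i},\qquad \mathcal E_i:=\big\{|X_{1-\rho_i^2}-b_i|\le\rho_i\big\}.
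\]
Given a finite set $I$ of positive integers and $i\in I$, let $\mathcal E_i'$ be the event that $\mathcal E_i$ occurs and that no $\mathcal E_l$ with $l\in I$, $l<i$, occurs. This event is determined at time $1-\rho_i^2$.

\begin{lemma}\label{LemDivert}
There are $\lambda_0,c_0,c_1>0$ with the following property. Suppose that $X$ starts in the closed unit ball and aims at the origin. If $\lambda\le\lambda_0$ and $\#I\le e^{c_0/\lambda^2}$, then
\[
\PP[\mathcal E_i']\ge c_1\lambda^\eta\rho_i^\alpha\qquad\text{for all }i\in I .
\]
\end{lemma}

\begin{proof}
It suffices to prove the following for small $\lambda$:
\[
\text{(i).}\ \ \PP[\mathcal E_i]\ge c\lambda^\eta\rho_i^\alpha,\qquad\qquad\text{(ii).}\ \ \PP[\mathcal E_l\cap\mathcal E_i]\le Ce^{-1/(32r_2\lambda^2)}\rho_i^\alpha\quad\text{for }l<i .
\]
With $c_0=1/(64r_2)$, the sum of (ii) over $l\in I$ is then at most $Ce^{-c_0/\lambda^2}\rho_i^\alpha$. For small $\lambda$ this is less than half of the lower bound in (i).

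\medskip\noindent (i). The process $\Phi(|X_t|,1-t)$ is a martingale, so $\nu_s(\phi)\ge\phi(1)$ for all $s$. By~\eqref{Growth} there is a constant $L$ such that $(L,\infty)$ contributes at most $\phi(1)/2$ to $\nu_s(\phi)$ for $s\ge1$. Since $\phi\le1$,
\begin{align}\label{StepOne}
\PP\big[|X_{1-4^{-i}}|\le L2^{-i}\big]\ge c\,2^{-\alpha i}.
\end{align}
Condition on the past up to time $1-4^{-i}$ and on this event. Rescale space by $2^i$ and time by $4^i$, so that $b_i$ becomes $e$ and the remaining time is $1$. Let $\theta:=\min(\frac12,\frac1{2\cc})$, and assume $\lambda\le\theta/2$.

The function $\Psi(x,\tau):=\tau^{-nV^2/2}e^{-|x-e|^2/(2r_1\tau)}$ satisfies
\[
\frac r2\Delta\Psi\ge\Big(\frac{|x-e|^2}{2r_1\tau^2}-\frac{nr_2}{2r_1\tau}\Big)\Psi=\partial_\tau\Psi\qquad\text{for all }r\in[r_1,r_2].
\]
Hence, for $v\in(0,1]$, the process $\Psi(X,\tau-\theta^2+v)$ is a submartingale as the remaining time $\tau$ runs from $1$ down to $\theta^2$. Its initial value is at least a positive constant independent of $v$. Its final value is at most
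\[
v^{-nV^2/2}\big(\chi(|X-e|\le\tfrac14)+e^{-1/(32r_1v)}\big).
\]
Fixing $v$ small shows that, with conditional probability at least $c$, $|X-e|\le\frac14$ when $\tau=\theta^2$.

For $\tau\le\theta^2$ and $|x-e|<\frac12$, one has $|x|>\cc\sqrt\tau$. So from then on $X$ is a Brownian motion of rate $r_2$ until it leaves the ball $\{|x-e|<\frac12\}$. The Dirichlet heat kernel of that ball is bounded below for points within $\frac14$ of $e$ and times in $[\frac34\theta^2,\theta^2]$. Thus $|X-e|\le\lambda$ at $\tau=\lambda^2$ with conditional probability at least $c\lambda^n$. Together with~\eqref{StepOne}, this gives $\PP[\mathcal E_i]\ge c\lambda^n2^{-\alpha i}=c\lambda^\eta\rho_i^\alpha$.

\medskip\noindent (ii). On $\mathcal E_l$, one has $|X_{1-\rho_l^2}-b_i|\ge2^{-l-1}-\rho_l\ge\rho_l/(4\lambda)$. Since $\Phi(|X_t-b_i|,1-t)$ is a supermartingale,
\[
\rho_i^{-\alpha}\phi(1)\,\PP[\mathcal E_l\cap\mathcal E_i]\le\rho_l^{-\alpha}\,\phi\Big(\frac1{4\lambda}\Big)\,\PP[\mathcal E_l].
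\]
Finally, $\PP[\mathcal E_l]\le C\rho_l^\alpha$ by Lem.~\ref{LemMono}, and $\phi(z)\le Ce^{-z^2/2r_2}$.
\end{proof}

\section{Proofs of Theorems~\ref{ThmMain}--\ref{ThmDim}}\label{SecProofs}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Fix $L>1$, and define $s$ by $\epsilon=Le^{-s/2}$. Then $\epsilon^{-\alpha}\PP[Z_s\in\cdot\,]=L^{-\alpha}\nu_s$. Condition at time $1-e^{-s}$ and apply Part (3) of Lem.~\ref{LemMono} and~\eqref{Growth}. For small $\epsilon$ this gives
\begin{align*}
\epsilon^{-\alpha}\PP[\x_1\le\epsilon]&\ge L^{-\alpha}\nu_s\big([0,L-\sqrt L]\big)\big(1-Ce^{-cL}\big),\\
\epsilon^{-\alpha}\PP[\x_1\le\epsilon]&\le L^{-\alpha}\nu_s\big([0,L+\sqrt L]\big)+CL^{-\alpha}\sum_{j\ge0}\big(L+\sqrt L+j+1\big)^\alpha e^{-c(\sqrt L+j)^2}.
\end{align*}
Let $\epsilon\searrow0$ using Prop.~\ref{PropConv}, and then let $L\to\infty$ using Part (3) of Lem.~\ref{LemProfile}. Both bounds tend to $C_*m_\infty$, which proves~\eqref{Formula}.

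The function $\Delta_n\phi$ vanishes only at $\cc$, and $Z$ spends no time there. So the expectation in~\eqref{Formula} is zero exactly when $D=R^*(Z)$ almost everywhere. Existence and uniqueness in law of that strategy were shown in Sect.~\ref{SecProfile}.

The argument applies to any solution of~\eqref{Pair} in the stated range, and it shows that its $\eta$ is the maximum of~\eqref{Exponent} over all strategies. Hence $\eta$ is unique. By Lem.~\ref{LemProfile}, so is $\kappa$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{RemGap}]
Let $y=0$ and $\tau=\epsilon^2/\cc^2$. Use the feedback $D_t=R^*(\x_t/\sqrt{1+\tau-t})$, which is the optimal one for the later deadline $1+\tau$. By scaling, $\PP[\x_1\le\epsilon]=e^{-\alpha s/2}\nu_s([0,\cc])$, where $e^{-s}=\tau/(1+\tau)$ and $\nu_s$ belongs to the optimal strategy for the deadline $1$. For that strategy $m_\infty=1$. Hence $\epsilon^{-\alpha}\PP[\x_1\le\epsilon]\to\cc^{-\alpha}\nu_*([0,\cc])$, and this exceeds $C_*$ by Lem.~\ref{LemProfile}.
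\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMany}]
For the upper bound, suppose that $\min_i\Theta(a_i)=C_*2^{-J}$ with $0\le J<\infty$. By Thm.~\ref{ThmMain}, $m_{a}(k)$ decreases to $\Theta(a)/C_*$. So $\ell_{a_i}(k)\le J$ for all $k$, and $\phi(|a_i|)\ge2^{-J}$. The latter gives $|a_i|\le C\sqrt{J+1}$. Thus the points split into at most $C(J+1)^{n/2}$ sets $F$ of diameter at most $1$.

Apply Prop.~\ref{PropPack} with $\beta=1$ and $\sigma=2^{-A4^h}$, where $h=\lceil J/\eta\rceil+h_0$. Here the integer constant $h_0$ is so large that $\sigma\le\sigma_0$ and $\eta h-A>J$. Take $K$ so large that the points are more than $2^{-K}$ apart. The second case of the proposition gives $\#F\le C2^{nh}2^{qJ}$, and $qJ\le2A4^h$. Therefore
\[
\log N\le C4^{J/\eta},\qquad\text{that is,}\qquad 2^{-J}\le C(\log N)^{-\eta/2}.
\]

For the lower bound, take $I=\{1,\dots,N\}$ and $\lambda=\min\{\lambda_0,(c_0/\log N)^{1/2}\}$. Aim at the origin until the first of the events $\mathcal E_i$, $i\in I$, occurs, and from then on aim at the corresponding $b_i$. On $\mathcal E_i'$ the process $\Phi(|X_t-b_i|,1-t)$ is a martingale after time $1-\rho_i^2$, and it starts from a value at least $\rho_i^{-\alpha}\phi(1)$. By Thm.~\ref{ThmMain} and Lem.~\ref{LemDivert},
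\[
\Theta(b_i)=C_*\lim_{t\nearrow1}\E\big[\Phi(|X_t-b_i|,1-t)\big]\ge C_*\phi(1)\rho_i^{-\alpha}\,\PP[\mathcal E_i']\ge c\lambda^\eta\ge c(\log N)^{-\eta/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDim}]
It is enough to prove the upper bound for the $\limsup$ exponent and the lower bound for the $\liminf$ exponent.

For the upper bound, fix $\beta>0$, let $\delta\le\sigma_0$, and take $\sigma=\delta$ in~\eqref{Parameters}. Let $\delta'>\delta$. If the $\limsup$ exponent at $a$ is at least $\eta-\delta$, then Part (1) of Lem.~\ref{LemBall} with $t=1$ shows that $\ell_a(K)\le\delta'K$ for infinitely many $K$. Within a fixed cube of diameter $1$, consider the set $\{a:\ell_a(K)\le\delta'K\}$, and apply Prop.~\ref{PropPack} to a maximal $2^{-K}$-separated subset. This covers the set by at most $C2^{nh}2^{(\delta+q\delta')K}$ closed balls of radius $2^{-K}$. The points of the cube that belong to infinitely many of these sets therefore form a set of Hausdorff dimension at most $\delta+q\delta'$. Taking countably many cubes and letting $\delta'\searrow\delta$ gives the bound $(1+q)\delta$ for every strategy. As $\delta\searrow0$, one has $h\sim\frac12\log_2\Lambda$, and so
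\[
q\sim(1+\beta)\,\frac2\eta\,\frac{\log\frac1\delta}{\log\log\frac1\delta}.
\]
Since $\beta>0$ is arbitrary, the upper bound follows.

For the lower bound, let $\delta$ be small and choose
\[
N:=\Big\lfloor\frac1\delta\Big\rfloor,\qquad\lambda:=\Big(\frac{c_0}{\log N}\Big)^{1/2},\qquad N':=\Big\lceil\frac1\delta\log_2\frac1{c_1\lambda^\eta}\Big\rceil,\qquad I:=\{N'+1,\dots,N'+N\}.
\]
Then Lem.~\ref{LemDivert} applies, and $c_1\lambda^\eta\ge\rho_i^\delta$ for $i\in I$. The similarities $S_i(x):=b_i+\rho_ix$, $i\in I$, map the closed unit ball onto disjoint balls inside it. Let $\mathcal K$ be their attractor. Its Hausdorff dimension $d$ solves $\sum_{i\in I}\rho_i^d=1$; see~\cite{Hutchinson}. Since $N'\sim\frac{\eta}{2\delta}\log_2\log\frac1\delta$,
\begin{align}\label{DimLower}
d\ge\frac{\log_2N}{N'+N+\log_2(1/\lambda)}=\Big(\frac2\eta+o(1)\Big)\frac{\delta\log\frac1\delta}{\log\log\frac1\delta}.
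\end{align}

For a word $u=i_1\cdots i_k$ in the alphabet $I$, put $S_u=S_{i_1}\circ\dots\circ S_{i_k}$ and $\rho_u=\rho_{i_1}\cdots\rho_{i_k}$. Define a strategy in stages indexed by words, starting with the empty word. Stage $u$, if it is reached, begins at time $1-\rho_u^2$ with $|X-S_u(0)|\le\rho_u$. During this stage the walker aims at $S_u(0)$. At each of the times $1-\rho_{ui}^2$, $i\in I$, he checks whether $|X-S_{ui}(0)|\le\rho_{ui}$. At the first success he enters stage $ui$. If there is no success, he stays in stage $u$. Only finitely many possible check times precede any $t<1$, so concatenation defines a strategy on $[0,1)$. It extends to $t=1$ by martingale convergence.

After rescaling, each stage is the situation of Lem.~\ref{LemDivert}. Given the past at the start of stage $u$, the next stage is therefore $ui$ with probability at least $c_1\lambda^\eta\rho_i^\alpha\ge\rho_i^{\alpha+\delta}$. So stage $u$ is reached with probability at least $\rho_u^{\alpha+\delta}$. Let $L=\sqrt{2nr_2}$. By Chebyshev's inequality, $|X_1-X_{1-\rho_u^2}|\le L\rho_u$ with conditional probability at least $\frac12$. Consequently
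\[
\PP\big[|X_1-a|\le(L+2)\rho_u\big]\ge\tfrac12\rho_u^{\alpha+\delta}\qquad\text{for all }a\in S_u(\mathcal K).
\]
Each $a\in\mathcal K$ lies in $S_u(\mathcal K)$ for all prefixes $u$ of some infinite word, and the ratios of successive $\rho_u$ are bounded below by $\min_{i\in I}\rho_i$. Thus $\PP[|X_1-a|\le\epsilon]\ge c_\delta\,\epsilon^{\alpha+\delta}$ for all $\epsilon\le1$. Hence $\mathcal I(a)\ge\eta-\delta$ on $\mathcal K$, and~\eqref{DimLower} completes the proof.
\end{proof}

\end{document}
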